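# On the Inevitability of Spurious Local Minima in Smooth Push-Forward Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara, Deronzier, González-Sanz and Foy showed that the constraint $f_\sharp P=Q$ between empirical measures generally admits no convex loss. We ask whether a smooth discrepancy $D$ can at least make every local minimum of $f\mapsto D(f_\sharp P,Q)$ global. The answer depends on the output dimension. In dimension two or more, every integral probability metric with smooth discriminators has at least $2^{\lfloor n/5\rfloor}-1$ spurious local minima, with distinct output laws, for an open set of $n$-point targets. The same holds for Sinkhorn divergences and Gaussian-smoothed Kullback–Leibler divergences. For these two and for the Gaussian maximum mean discrepancy, one fixed target keeps spurious minima for arbitrarily large source samples. In dimension one, by contrast, the Gaussian-smoothed Cramér distance has no spurious local minimum for any $n$ or any reachable target, and gradient descent finds a transport map from almost every initialization.

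**Keywords:** push-forward, generative modeling, local minima, maximum mean discrepancy, Sinkhorn divergence

## 1 Introduction

A nonconvex loss can still be easy to minimize when its local minima are global. This article determines when a smooth discrepancy between distributions can guarantee this: *it can for outputs on the line, and it never can in higher dimension.*

Let $P$ be uniform on $n$ points of $\mathbb R^d$, let $Q$ be a probability measure on $\mathbb R^p$, and let $\mathcal T(P,Q)$ be the set of maps $f$ with $f_\sharp P=Q$. De Lara et al. [1] proved that this set is nonconvex when $Q$ is uniform on $m\ge2$ points and $m$ divides $n$. They deduced that no discrepancy $D$ makes the generative-modeling objective $f\mapsto D(f_\sharp P,Q)$ convex. That conclusion does not distinguish good discrepancies from bad ones. It applies, for instance, to the Wasserstein distance, whose local minima are all global.

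We show how far it can be strengthened for smooth discrepancies. If $p\ge2$, "not convex" becomes "has exponentially many spurious local minima for some targets" (Theorem 3.4). For the usual discrepancies, enlarging the source sample does not eliminate spurious minima (Theorem 3.5). If $p=1$, no such strengthening is possible (Theorem 3.6).

The earlier results that we know of treat specific losses. Jin et al. [2] found bad local maxima of the likelihood of well-separated Gaussian mixtures, already on the line. Tanguy et al. [3] studied the critical points of the sliced Wasserstein loss, and Arbel et al. [4] studied obstacles to the convergence of kernel gradient flows. Critical points forced by symmetry are examined in [5, 6]. Our lower bound holds for a whole class of discrepancies, so it cannot be avoided by designing a better smooth kernel or discriminator.

We borrow an idea from Katsevich and Bandeira [7] and Fan et al. [8]: at high noise, a Gaussian likelihood matches moments one degree at a time, so its landscape reflects the geometry of moment fibers. We show that smoothness and identifiability alone force this behavior, and we exhibit disconnected fibers. On the line, the unsmoothed Cramér distance is known to be convex in the quantile function [9], but it is not differentiable in the outputs of $f$. Its use for fitting Gaussian mixtures was proposed in [10]. We know of no earlier global guarantee for that smoothed loss.

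**Outline.**

- Section 2 defines the discrepancies under study.
- Section 3 proves the two lower bounds and the positive result on the line.
- Section 4 applies them to common losses and to gradient descent.
- Section 5 shows that neither of our two hypotheses can be dropped.
- Appendix A verifies the hypotheses for Sinkhorn divergences.

## 2 Preliminaries

This section rewrites the problem in finite dimension and specifies what smoothness means.

### 2.1 Notations and definitions

Write $P=\frac1n\sum_i\delta_{u_i}$ with distinct $u_i$. A map $f$ enters the problem only through the *configuration* $x=(f(u_1),\dots,f(u_n))\in(\mathbb R^p)^n$, whose entries we call *particles*. Its *output law* is
$$f_\sharp P=\mu_x:=\frac1n\sum_{i=1}^n\delta_{x_i}.$$
Thus $\mathcal T(P,Q)\neq\emptyset$ exactly when $Q=\mu_y$ for some $y\in(\mathbb R^p)^n$, with repetitions allowed. We call such targets *reachable*, and we consider no others.

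A *discrepancy* is a finite nonnegative function $D$ of two compactly supported probability measures that vanishes exactly when they are equal. We also require continuity of the losses
$$L_y(x):=D(\mu_x,\mu_y).$$
The zeros of $L_y$ are the transport maps. A local minimizer $x$ is *spurious* if $L_y(x)>0$. It is *$\Lambda$-deep* if the loss reaches $\Lambda L_y(x)$ on every continuous path from $x$ to a zero. We count minimizers by their output laws, so reorderings count once.

For a closed ball $B$, an integer $k\ge1$ and $\theta\in(0,1]$, let $C^{k,\theta}(B)$ be the usual Hölder space. For probability measures $\mu,\nu$ on $B$, set
$$\zeta_{k,\theta}(\mu,\nu):=\sup\Big\{\int g\,d(\mu-\nu):\ \|g\|_{C^{k,\theta}(B)}\le1\Big\}.$$
A family of functions *separates* a class of measures if their integrals determine each measure in the class.

### 2.2 Regular discrepancies

We ask that a power of $D$ be controlled by smooth test functions, and that it control enough of them.

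**Definition 2.1 (regular discrepancy).** A discrepancy $D$ is *regular of order $k$* if there exist a closed ball $B$ of positive radius, constants $q,C>0$ and $\theta\in(0,1]$, and a family $\mathcal V\subset C^\infty(B)$ separating the probability measures on $B$, such that, for all such measures $\mu,\nu$:

- **(R1)** $D(\mu,\nu)^{1/q}\le C\,\zeta_{k,\theta}(\mu,\nu)$;
- **(R2)** $\big|\int g\,d(\mu-\nu)\big|\le C_g\,D(\mu,\nu)^{1/q}$ for every $g\in\mathcal V$, with $C_g$ independent of $\mu,\nu$.

We say that $D$ *detects polynomials* if, in addition, there is a positive $\rho\in C^\infty(B)$ such that $\rho\pi\in\mathcal V$ for every polynomial $\pi$.

We may and do take $\mathcal V$ to be a vector space containing the constants. No invariance, convexity or triangle inequality is assumed. Section 4.1 gives examples.

## 3 The local minima of push-forward losses

The first two subsections assume $p\ge2$ and identify $\mathbb C=\mathbb R^2$ with the first coordinate plane of $\mathbb R^p$. The third treats $p=1$.

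### 3.1 As many particles as target points

For a configuration $w$ of any size, let
$$M(w):=\Big(\sum_i w_i^\alpha\Big)_{1\le|\alpha|\le3},$$
where $\alpha$ ranges over multi-indices. The fibers of $M$ are compact, since $M$ determines $\sum_i\|w_i\|^2$. The obstruction comes from two elementary configurations in one fiber.

**Example 3.1 (the quincunx and the pentagon).** Let
$$v^\star:=(0,\ \sqrt5,\ i\sqrt5,\ -\sqrt5,\ -i\sqrt5)$$
be a square together with its center. Let $\Gamma$ be the set of all orderings of the regular pentagons inscribed in the circle $|z|=2$. On $v^\star$ and on $\Gamma$, the sums of $z$, $z^2$, $z^3$ and $z^2\bar z$ vanish, and the sum of $|z|^2$ is $20$. Hence $\Gamma$ lies in
$$V:=\{w\in(\mathbb R^p)^5:\ M(w)=M(v^\star)\}.$$

A pentagon can rotate within $V$, but it cannot change shape.

**Lemma 3.2 (rigidity of the pentagon).** *Both $\Gamma$ and $V\setminus\Gamma$ are compact.*

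*Proof.* The set $\Gamma$ is a finite union of smoothly embedded circles, so it suffices to show that it is open in $V$. The second moments force all particles of an element of $V$ into the plane. We may therefore assume $p=2$, so that $M:\mathbb R^{10}\to\mathbb R^9$.

We claim that $M$ is a submersion at every $w\in\Gamma$. Otherwise, some nonconstant polynomial $g$ of degree at most three satisfies $\nabla g(w_i)=0$ for all five vertices. On the circle, each partial derivative of $g$ is a trigonometric polynomial of degree at most two with five zeros. It therefore vanishes on the whole circle. Consequently,
$$\partial_1g=a(z_1^2+z_2^2-4),\qquad \partial_2g=b(z_1^2+z_2^2-4).$$
Equality of the mixed derivatives gives $az_2=bz_1$. Hence $a=b=0$, a contradiction.

So $V$ is a one-dimensional manifold near $w$, and it coincides locally with the circle of rotations of $w$. ∎

Next, we show that separation forces $D$ to see every moment of degree at most three at suitable points. The *jet* of $g$ at $a$ is $J_ag:=(\partial^\alpha g(a))_{|\alpha|\le3}$.

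**Lemma 3.3 (separation yields arbitrary jets).** *Let $\mathcal V$ be as in Definition 2.1, and let $O_1,\dots,O_m$ be disjoint nonempty open subsets of the interior of $B$. There exist $a_l\in O_l$ such that $g\mapsto(J_{a_1}g,\dots,J_{a_m}g)$ is surjective on $\mathcal V$.*

The idea is that missing jets give a differential equation, whose adjoint produces measures that $\mathcal V$ cannot distinguish.

*Proof.* We choose the points successively. Suppose that $a_1,\dots,a_{l-1}$ have been chosen, and let $\mathcal W\subset\mathcal V$ consist of the functions whose jets vanish at these points. It has finite codimension $r$. It suffices to find $a_l\in O_l$ such that $J_{a_l}$ is surjective on $\mathcal W$.

Assume that there is none. Take a point of $O_l$ where the dimension of $J_z\mathcal W$ is maximal, and functions of $\mathcal W$ whose jets form a basis there. These jets remain independent nearby, and they span $J_z\mathcal W$ by maximality. On a small ball $O\subset O_l$, we can thus choose a smooth, nowhere vanishing vector $(c_\alpha(z))_{|\alpha|\le3}$ orthogonal to $J_z\mathcal W$. The operator $A:=\sum_\alpha c_\alpha\partial^\alpha$ annihilates $\mathcal W$ on $O$.

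Since $A$ is nonzero on every nonempty open subset of $O$, so is its formal adjoint $A^*$. Choose $\varphi_0,\dots,\varphi_r\in C_c^\infty(O)$ with disjoint supports and $A^*\varphi_j\ne0$. The $r+1$ signed measures $(A^*\varphi_j)\,dz$ are linearly independent and annihilate $\mathcal W$. Some nonzero linear combination of them therefore annihilates $\mathcal V$.

This combination has mass zero because $1\in\mathcal V$. Its normalized positive and negative parts are distinct probability measures that $\mathcal V$ does not separate, a contradiction. ∎

**Theorem 3.4 (exponentially many spurious minima).** *Let $p\ge2$, $n\ge5$ and $\Lambda>1$, and let $D$ be regular of order three. For every $y$ in some nonempty open subset of $(\mathbb R^p)^n$, the loss $L_y$ has $\Lambda$-deep spurious local minimizers with at least $2^{\lfloor n/5\rfloor}-1$ distinct output laws.*

The target consists of quincunxes of size $\varepsilon$. Measured by $D^{1/q}$, replacing some of them by pentagons costs $O(\varepsilon^{3+\theta})$. Undoing the replacement requires crossing a barrier of order at least $\varepsilon^3$.

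*Proof.* Split the indices into $\lfloor n/5\rfloor$ clusters of size five and at most four singletons. Write configurations accordingly as $w=(w^1,\dots,w^m)$. Set $v^l:=v^\star$ for clusters of size five and $v^l:=0$ for singletons.

Consider the fiber
$$F:=\{w:\ M(w^l)=M(v^l)\text{ for all }l\}.$$
By Lemma 3.2, it splits into $2^{\lfloor n/5\rfloor}$ nonempty compact pieces, according to which clusters belong to $\Gamma$. Let $F_1,\dots,F_J$ be the pieces that do not contain $v$, so that $J=2^{\lfloor n/5\rfloor}-1$.

For small $\eta>0$, the closed $\eta$-neighborhoods $U_j$ of the $F_j$ are disjoint and satisfy $U_j\cap F=F_j$. They are invariant under permutations within clusters. By compactness, there is $c>0$ such that
$$\max_{l,\alpha}|M_\alpha(w^l)-M_\alpha(v^l)|\ge c\qquad\text{for }w\in\textstyle\bigcup_j\partial U_j.\tag{1}$$

Take distinct points $a_1,\dots,a_m$ from Lemma 3.3, and define the affine bijection
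$$\Psi_\varepsilon(w):=(a_l+\varepsilon w_i^l)_{l,i}.$$
Let $y$ satisfy $\|y-\Psi_\varepsilon(v)\|<\varepsilon^4$. For small $\varepsilon$, all particles considered below lie in $B$. All estimates are uniform in $y$ and in $w\in\bigcup_jU_j$.

*The loss on $\partial U_j$.* For $1\le|\alpha|\le3$, choose $g_{l,\alpha}\in\mathcal V$ with the jet of $(z-a_l)^\alpha$ at $a_l$ and zero jets at the other points. Taylor's formula gives
$$n\int g_{l,\alpha}\,d(\mu_{\Psi_\varepsilon(w)}-\mu_y)=\varepsilon^{|\alpha|}\big(M_\alpha(w^l)-M_\alpha(v^l)\big)+O(\varepsilon^4).$$
By (1) and (R2), there is $c'>0$ such that, for small $\varepsilon$,
$$L_y(\Psi_\varepsilon(w))^{1/q}\ge c'\varepsilon^3\qquad\text{for }w\in\partial U_j.\tag{2}$$

*The loss on $F_j$.* Let $\|g\|_{C^{3,\theta}(B)}\le1$, and expand $g$ to order three at each $a_l$. For $w\in F_j$, the polynomial parts have the same sums over $\Psi_\varepsilon(w)$ and $\Psi_\varepsilon(v)$. The remainders are $O(\varepsilon^{3+\theta})$, uniformly in $g$. Replacing $\Psi_\varepsilon(v)$ by $y$ adds $O(\varepsilon^4)$. By (R1),
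$$L_y(\Psi_\varepsilon(w))^{1/q}\le C'\varepsilon^{3+\theta}\qquad\text{for }w\in F_j.\tag{3}$$

*Conclusion.* Take $\varepsilon$ so small that $(c')^q>\Lambda(C'\varepsilon^\theta)^q$. Let $x^{(j)}$ minimize $L_y$ on the compact set $\Psi_\varepsilon(U_j)$. By (2) and (3), the loss on the boundary exceeds $\Lambda L_y(x^{(j)})$. So $x^{(j)}$ is an interior point, and hence a local minimizer.

For small $\varepsilon$, the clusters occupy disjoint balls. Two of the configurations under consideration then have the same law only if they differ by permutations within clusters. The laws of the $x^{(j)}$ are therefore distinct.

Moreover, $\Psi_\varepsilon^{-1}(y)$ is within $\varepsilon^3$ of $v$, so it lies in no $U_j$ when $\varepsilon$ is small. By the same argument, $\Psi_\varepsilon(U_j)$ contains no zero of $L_y$. Thus $x^{(j)}$ is spurious, and every path from it to a zero crosses the boundary, which proves that it is $\Lambda$-deep. ∎

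The sets $O_l$ in Lemma 3.3 are arbitrary. As $n$ grows, these targets can therefore approximate any probability measure on $B$ weakly.

### 3.2 More particles than target points

One might hope that a fixed target becomes harmless once there are enough particles. The next theorem rules this out.

**Theorem 3.5 (spurious minima survive overparameterization).** *Let $p\ge2$, and let $D$ be regular of order eight and detect polynomials. For all integers $J\ge1$ and all $\Lambda>1$, there exist a uniform measure $Q$ on $34$ points and an integer $r_0$ with the following property. For every $r\ge r_0$, the loss $x\mapsto D(\mu_x,Q)$ on $n=34r$ particles has $\Lambda$-deep spurious local minimizers with at least $J$ distinct output laws.*

The target lies on two circles. Its moments of degree at most eight confine the particles to these circles, but do not determine how many lie on each.

*Proof.* Let $S_\pm$ be the planar circles with equations
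$$e_\pm(z):=(z_1\mp5)^2+z_2^2-16=0.$$
They are at distance $2$ from each other, and both equations hold at the complex point $(z_1,z_2)=(0,3i)$. Choose distinct rational points $b_1,\dots,b_{17}\in S_+$ and $b_{18},\dots,b_{34}\in S_-$.

Let $g(z_1,z_2)$ be a real polynomial of degree at most eight vanishing at $b_1,\dots,b_{17}$. On $S_+$, it is a trigonometric polynomial of degree at most eight with $17$ zeros, so it vanishes there. Hence $e_+$ divides $g$, and $g(0,3i)=0$.

By linear algebra over $\mathbb Q$, the form $g\mapsto\operatorname{Re}g(0,3i)$ is thus a rational combination of the evaluations at $b_1,\dots,b_{17}$. Taking $g=1$ shows that the coefficients sum to one. The same holds for $S_-$. Subtracting and clearing denominators, we obtain integers $\kappa_i$ such that
$$\sum_{i=1}^{34}\kappa_i\,g(b_i)=0\quad\text{whenever }\deg g\le8,\qquad s:=\sum_{i=1}^{17}\kappa_i>0.\tag{4}$$

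Let $A_\pm$ be the closed $\frac12$-neighborhoods of $S_\pm$ in $\mathbb R^p$. The polynomial
$$\pi(z):=e_+(z)^2e_-(z)^2+\sum_{j\ge3}z_j^2$$
has degree eight. It is nonnegative, vanishes at every $b_i$, and has a positive minimum on $\partial A_+\cup\partial A_-$.

Let $a$ be the center of $B$, and take $\varepsilon\le1$ with $a+\varepsilon A_\pm\subset B$. Set
$$Q:=\frac1{34}\sum_i\delta_{a+\varepsilon b_i},\qquad r_0:=J\max_i|\kappa_i|.$$
For $r\ge r_0$ and $1\le j\le J$, let $U_j$ be the compact set of configurations with $17r+js$ particles in $a+\varepsilon A_+$ and all the others in $a+\varepsilon A_-$. These sets contain no zero of the loss, and different sets give different output laws.

*The loss on $\partial U_j$.* Let $g_\varepsilon(z):=\rho(z)\,\varepsilon^8\pi((z-a)/\varepsilon)$. This is a combination of the functions $\rho(z)(z-a)^\alpha$, $|\alpha|\le8$, with coefficients bounded independently of $\varepsilon$. So (R2) holds for $g_\varepsilon$ with a uniform constant.

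The function $g_\varepsilon$ is nonnegative and has integral zero under $Q$. If $x\in\partial U_j$, at least one particle lies on $a+\varepsilon\,\partial A_\pm$. Therefore
$$D(\mu_x,Q)^{1/q}\ge c\,\varepsilon^8/n.$$

*The loss at one point of $U_j$.* Place $r+j\kappa_i\ge0$ particles at $a+\varepsilon b_i$. By (4), this defines a configuration $x\in U_j$, and
$$\mu_x-Q=\frac jn\sum_i\kappa_i\,\delta_{a+\varepsilon b_i}.$$
Taylor's formula at $a$, (4) and (R1) give
$$D(\mu_x,Q)^{1/q}\le C'J\,\varepsilon^{8+\theta}/n.$$

The constants $c,C'$ depend on neither $r$ nor $\varepsilon$. We can thus fix one $\varepsilon$ with $c^q>\Lambda(C'J\varepsilon^\theta)^q$, valid for all $r\ge r_0$. A minimizer of the loss on $U_j$ is then interior, spurious and $\Lambda$-deep. ∎

### 3.3 Outputs on the line

Let $p=1$, and let $\gamma$ be a centered Gaussian density of any variance $\sigma^2>0$. Writing $F_\mu$ for the distribution function of $\mu$, define the *smoothed Cramér distance*
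$$D_{\rm C}(\mu,\nu):=\int_{\mathbb R}\big(F_{\mu*\gamma}(t)-F_{\nu*\gamma}(t)\big)^2\,dt.$$
It is regular of every order (Proposition 4.1), yet it behaves in the opposite way.

**Theorem 3.6 (no spurious minima on the line).** *Let $D=D_{\rm C}$, $n\ge1$ and $y\in\mathbb R^n$. If $\nabla L_y(x)=0$ and $\nabla^2L_y(x)$ is positive semidefinite, then $\mu_x=\mu_y$.*

The proof rests on Laguerre's rule of signs [11, Part V]: if $W$ is a nonzero, compactly supported, piecewise continuous function with $S$ sign changes, then $H(t)=\int e^{tu}W(u)\,du$ has at most $S$ real zeros, counted with multiplicity. The rule follows by induction from Rolle's theorem. Indeed, if $W$ changes sign at $c$, then $e^{ct}(e^{-ct}H)'$ is the transform of $(u-c)W(u)$, which has one sign change fewer.

*Proof.* Set
$$N(t):=\#\{i:x_i>t\}-\#\{i:y_i>t\},\qquad G:=\gamma*\gamma,\qquad h:=N*G.$$
Then $n^2L_y(x)=\int(N*\gamma)^2$, and differentiation gives
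$$\tfrac{n^2}2\,\partial_iL_y(x)=h(x_i),\qquad \tfrac{n^2}2\,\partial_i\partial_jL_y(x)=G(x_i-x_j)+\mathbf 1_{\{i=j\}}h'(x_i).\tag{5}$$
So every particle is a zero of $h$. If $x_i=x_j$ with $i\neq j$, testing the Hessian on the difference of the two coordinate vectors gives $h'(x_i)\ge0$.

Suppose that $N\not\equiv0$, and let $S$ be its number of sign changes. Choose $t_0<\dots<t_S$, distinct from all $x_i$ and $y_i$, at which $N$ is nonzero with alternating signs $s_0,\dots,s_S$. Let
$$R:=\#\{0\le j<S:\ s_j=-\}.$$

Up to a positive factor, $h(t)$ equals $\int e^{tu/2\sigma^2}e^{-u^2/4\sigma^2}N(u)\,du$. Hence $h$ has sign $s_0$ near $-\infty$ and sign $s_S$ near $+\infty$. By the rule of signs, its zeros $z_1\le\dots\le z_Z$, repeated according to multiplicity, satisfy $Z\le S$.

Call an index $l\in\{1,\dots,Z\}$ *rising* if $s_{l-1}=-$. There are at most $R$ rising indices. Of any two consecutive indices, one is rising. A simple zero $z_l$ has a rising index exactly when $h'(z_l)>0$.

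We now find a zero with a rising index in each of the following disjoint intervals.

1. *The interval $(t_j,t_{j+1})$, for each $j<S$ with $s_j=+$.* The integer-valued function $N$ drops by at least two, so the interval contains at least two particles of $x$. If it contains at least two zeros counted with multiplicity, it contains two with consecutive indices. Otherwise the particles coincide at a simple zero, where $h'>0$.
2. *The interval $(-\infty,t_0)$, if $s_0=-$.* It contains a particle of $x$, and hence $z_1$. The index $1$ is rising.
3. *The interval $(t_S,\infty)$, if $s_S=+$.* It contains a particle of $x$, and hence $z_Z$. The index $Z$ is rising because $h$ is positive to the right of $z_Z$.

The intervals of types 1 and 3 correspond to the positive terms of $s_0,\dots,s_S$. There are $R+\mathbf 1_{\{s_0=+\}}$ such terms. Adding type 2 gives $R+1$ intervals, and thus $R+1$ rising indices. This contradiction shows that $N\equiv0$. ∎

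Theorem 3.6 cannot be improved to exclude saddle points, whichever loss is used.

**Proposition 3.7 (saddle points remain).** *Let $y\in\mathbb R^n$ have distinct entries. Let $L:\mathbb R^n\to\mathbb R$ be $C^2$, coercive and permutation invariant, and suppose that it satisfies the conclusion of Theorem 3.6. Then $L$ has critical points with at least $\binom n2$ distinct output laws other than $\mu_y$.*

*Proof.* For $i<j$, let $x$ minimize $L$ on
$$K_{ij}:=\{x_1\le\dots\le x_n,\ x_i=x_j\}.$$
Group the indices into blocks of equal coordinates. By symmetry, the gradient is constant on blocks. Small perturbations that are constant on blocks stay in $K_{ij}$. So the gradient vanishes, and the Hessian is nonnegative on such perturbations.

By symmetry again, the Hessian acts as a scalar $\lambda_b$ on the zero-sum vectors supported in a block $b$ of size at least two. Any such block other than $\{i,\dots,j\}$ can be split within $K_{ij}$, which gives $\lambda_b\ge0$.

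Since $\mu_x\ne\mu_y$, the Hessian has a negative eigenvalue. Hence $\{i,\dots,j\}$ is a block, and it is the only one with $\lambda_b<0$. The law $\mu_x$ therefore determines $(i,j)$. ∎

## 4 Application to machine learning

This section checks our hypotheses for standard training objectives, then turns Theorem 3.6 into a convergence guarantee.

### 4.1 Common discrepancies

**Proposition 4.1 (examples of regular discrepancies).** *The following discrepancies, and their positive powers, are regular of every order.*

1. *Any integral probability metric $\sup_{g\in\mathcal D}|\int g\,d(\mu-\nu)|$ whose discriminators separate the compactly supported probability measures and are bounded in $C^k$ on every ball, for every $k$. This includes $D_{\rm C}^{1/2}$ and the maximum mean discrepancy (MMD) of any $C^\infty$ characteristic kernel.*
2. *The divergence $\mathrm{KL}(\mu*\gamma\,\|\,\nu*\gamma)$ and its reverse, for an isotropic Gaussian density $\gamma$.*
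3. *The Sinkhorn divergence with quadratic cost and any positive regularization.*

*The Gaussian MMD and the divergences in items 2 and 3 also detect polynomials.*

*Proof.* For item 1, take $q=1$ and $\mathcal V=\mathcal D$. The unit ball of the Hilbert space of a smooth kernel $K$ is bounded as required, because $|\partial^\alpha g(z)|^2\le\partial_1^\alpha\partial_2^\alpha K(z,z)$. For a Gaussian kernel, the functions $\partial_2^\alpha K(\cdot,0)$ belong to this space and span all polynomial multiples of $K(\cdot,0)$.

For $D_{\rm C}^{1/2}$, take the discriminators $g*\gamma-(g*\gamma)(0)$ with $g'\in C_c^\infty(\mathbb R)$ and $\|g'\|_{L^2}\le1$. Their derivatives of order $j\ge1$ are bounded by $\|\gamma^{(j-1)}\|_{L^2}$.

For item 2, take $q=2$, and let $u,v$ be the two smoothed densities. We use
$$\int(\sqrt u-\sqrt v)^2\le\mathrm{KL}(u\|v)\le\int\frac{(u-v)^2}{v}.$$
The right side is at most
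$$\zeta_{k,1}(\mu,\nu)^2\int\frac{\|\gamma(z-\cdot)\|_{C^{k,1}(B)}^2}{\min_{b\in B}\gamma(z-b)}\,dz.$$
The integrand has Gaussian decay, which gives (R1). For a polynomial $\pi$, the Cauchy–Schwarz inequality yields
$$\Big|\int(\pi*\gamma)\,d(\mu-\nu)\Big|\le\|\pi(\sqrt u+\sqrt v)\|_{L^2}\,\|\sqrt u-\sqrt v\|_{L^2}\le C_\pi\,\mathrm{KL}(u\|v)^{1/2}.$$
Every polynomial has the form $\pi*\gamma$, so (R2) holds for all polynomials. Both bounds remain valid when $\mu$ and $\nu$ are exchanged.

Item 3 is proved in Appendix A. ∎

Together with Theorems 3.4 and 3.6, this gives a dichotomy: *there is a smooth characteristic kernel on $\mathbb R^p$ whose MMD has no spurious local minimum, for every $n$ and every reachable target, if and only if $p=1$.*

**Remark 4.2 (scale of the targets).** The clusters in Theorem 3.4 are small relative to the resolution of $D$. For the Gaussian MMD and for items 2 and 3, shrinking the target is equivalent to increasing the bandwidth or regularization. The fixed five-point target $v^\star$ thus has a spurious minimizer near a regular pentagon for all sufficiently large values of that parameter.

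### 4.2 Gradient descent

**Corollary 4.3 (global convergence on the line).** *Let $D=D_{\rm C}$ and $y\in\mathbb R^n$. Then $\beta:=\sup_x\|\nabla^2L_y(x)\|$ is finite. For every fixed step size in $(0,1/\beta)$ and Lebesgue-almost every initialization, gradient descent on $L_y$ converges to a transport map.*

*Proof.* By (5), $L_y$ is real analytic. Its Hessian is bounded because $|h'|\le2n\|G\|_\infty$.

The loss is also coercive. Indeed, $F_{\mu_x*\gamma}\le1-\frac1{2n}$ to the left of $\max_ix_i$, whereas $F_{\mu_y*\gamma}\ge1-\frac1{4n}$ to the right of a fixed point. A symmetric argument handles $\min_ix_i$. The iterates decrease the loss, so they are bounded.

We use two known facts, both valid for these step sizes. Bounded gradient-descent iterates of an analytic function converge to a critical point [12]. For a $C^2$ function, the initializations whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set [13]. Theorem 3.6 then identifies the limit. ∎

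In particular, at the population level, this procedure recovers the means of any univariate mixture of $n$ equally weighted Gaussians with known common variance. Likelihood ascent can fail on the same problem [2].

## 5 Toward removing spurious minima

When $p\ge2$, a loss without spurious minima must give up (R1) or the separation required in (R2). Both options occur.

### 5.1 Giving up smoothness in the measure

The Wasserstein distance $W_1$ satisfies (R2) for every smooth function, but its discriminators are only Lipschitz. By Birkhoff's theorem,
$$W_1(\mu_x,\mu_y)=\min_{y'\in Y}\frac1n\sum_i\|x_i-y_i'\|,$$
where $Y$ is the set of reorderings of $y$. Moving $x$ toward an optimal $y'$ strictly decreases any positive value. So there is no spurious local minimum in any dimension.

One can even keep smoothness in the particles. For an integer $k\ge np/2$, set
$$\Phi(x):=\sum_{y'\in Y}\|x-y'\|^{-2k},\qquad L:=\Phi^{-1/k},$$
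with $L=0$ on $Y$. Near $y'\in Y$, the loss is $\|x-y'\|^2$ times a positive analytic function, so $L$ is analytic everywhere. Moreover,
$$\Delta\|z\|^{-2k}=2k(2k+2-np)\|z\|^{-2k-2}>0.$$
The Hessian of $L$ therefore has negative trace at every critical point outside $Y$. This loss has up to $n!$ terms, but it shows that the obstruction in Theorem 3.4 comes from smooth dependence on the *measures*.

### 5.2 Giving up separation

For $p=2$ and a fixed $n$, consider
$$\sum_{j=1}^n\Big|\int z^j\,d(\mu-\nu)\Big|^2,\qquad z\in\mathbb C.$$
This expression satisfies (R1). It does not separate probability measures, since it confuses $\delta_0$ with the uniform law on the unit circle. By Newton's identities, however, it vanishes at $(\mu_x,\mu_y)$ only if $\mu_x=\mu_y$.

The same identities and the continuity of polynomial roots show that $x\mapsto(\sum_ix_i^j)_{j\le n}$ is an open map from $\mathbb C^n$ to $\mathbb C^n$. Every local minimum of this loss is therefore global.

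## 6 Conclusion

For smooth discrepancies, the consequences of the nonconvexity found in [1] depend on the output dimension. On the line, a suitable discrepancy leaves only saddle points, which gradient descent avoids. In higher dimension, every regular discrepancy has exponentially many spurious minima for some targets.

The lower bounds concern worst-case targets. They do not estimate the probability of reaching a spurious minimum, and the losses at the minima of Theorem 3.5 tend to zero as $n$ grows. We have not settled the case $n\le4$, nor the case of discriminators that are smoother than Lipschitz but no smoother than $C^3$. We also do not know whether Section 5.2 has an analogue for $p\ge3$.

## Appendix A. Regularity of Sinkhorn divergences

### A.1 Setup

After rescaling, the regularization equals one. Fix a ball $B$ and let $K(u,v):=e^{-\|u-v\|^2}$. For probability measures on $B$, the entropic cost is
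$$\mathrm{OT}(\mu,\nu)=\max_{\varphi,\psi\in C(B)}\Big\{\int\varphi\,d\mu+\int\psi\,d\nu+1-\iint e^{\varphi(u)+\psi(v)}K(u,v)\,d\mu(u)\,d\nu(v)\Big\},\tag{6}$$
and the Sinkhorn divergence is
$$D(\mu,\nu):=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu)-\tfrac12\mathrm{OT}(\nu,\nu).$$

Define $T_\mu g(u):=-\log\int e^{g(v)}K(u,v)\,d\mu(v)$. We use the following standard facts [14]. The cost is weakly continuous. It has maximizers satisfying $\varphi=T_\nu\psi$ and $\psi=T_\mu\varphi$ on $B$, so its value is $\int\varphi\,d\mu+\int\psi\,d\nu$. When $\mu=\nu$, one can take $\varphi=\psi=:\varphi_\mu$.

Constants below do not depend on $\mu,\nu$.

### A.2 The upper bound

Write $\zeta:=\zeta_{k,1}(\mu,\nu)$, and let $|\cdot|_*$ be the $C^{k,1}(B)$ norm modulo constants. Insert the optimal pair $(\varphi,\psi)$ for $(\mu,\nu)$ into (6) for $(\mu,\mu)$ and for $(\nu,\nu)$. Both double integrals equal one, so
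$$D(\mu,\nu)\le\tfrac12\int(\varphi-\psi)\,d(\mu-\nu)\le\tfrac12|\varphi-\psi|_*\,\zeta.\tag{7}$$

The ratios $\partial_u^\alpha K/K$ are bounded on $B\times B$, which gives $|\varphi|_*,|\psi|_*\le C$. Normalize $\psi$ to vanish at the center of $B$, and decompose
$$\varphi-\psi=(T_\nu\psi-T_\mu\psi)+(T_\mu\psi-T_\mu\varphi).$$

In the first term, the two integrals under the logarithms are bounded below and have bounded derivatives in $u$. Their derivatives of order at most $k+1$ differ by at most $C\zeta$. This term thus has norm at most $C\zeta$.

The second term equals
$$\int_0^1\!\!\int(\varphi-\psi)(v)\,\omega_t(u,v)\,d\mu(v)\,dt,$$
where $\omega_t(u,\cdot)$ is the $\mu$-probability density proportional to $e^{(1-t)\varphi+t\psi}K(u,\cdot)$. These densities are bounded below by some $c>0$ and have bounded derivatives in $u$. So this term has oscillation at most $(1-c)\operatorname{osc}(\varphi-\psi)$ and norm at most $C\operatorname{osc}(\varphi-\psi)$.

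It follows first that $\operatorname{osc}(\varphi-\psi)\le C\zeta$, and then that $|\varphi-\psi|_*\le C\zeta$. By (7), (R1) holds with $q=2$.

### A.3 The lower bound

Let $m_\mu:=e^{\varphi_\mu}\mu$ and $\langle m,m'\rangle_K:=\iint K\,dm\,dm'$. The identity $\varphi_\mu=T_\mu\varphi_\mu$ reads
$$\int K(u,v)\,dm_\mu(v)=e^{-\varphi_\mu(u)}.$$
Hence $\|m_\mu\|_K=1$, and the mass of $m_\mu$ is at most $(\min_{B\times B}K)^{-1/2}$. Inserting $(\varphi_\mu,\varphi_\nu)$ into (6) gives
$$D(\mu,\nu)\ge1-\langle m_\mu,m_\nu\rangle_K=\tfrac12\|m_\mu-m_\nu\|_K^2.$$

For a polynomial $\pi$, we have
$$\int\pi\,d(\mu-\nu)=\iint\pi(u)K(u,v)\,\big[d(m_\mu-m_\nu)(u)\,dm_\mu(v)+dm_\nu(u)\,d(m_\mu-m_\nu)(v)\big].$$
For $v\in B$, the function $\pi(\cdot)K(\cdot,v)$ is a finite combination of the functions $\partial_v^\alpha K(\cdot,v)$ with bounded coefficients. It is therefore bounded in the Hilbert space of $K$. So is $\pi(u)K(u,\cdot)$ for $u\in B$. Consequently,
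$$\Big|\int\pi\,d(\mu-\nu)\Big|\le C_\pi\|m_\mu-m_\nu\|_K\le\sqrt2\,C_\pi\,D(\mu,\nu)^{1/2}.$$
This proves (R2) for all polynomials and completes the proof of Proposition 4.1. ∎
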